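# Non-Uniform Online Learning with Bandit Feedback Is Linear and Purely Private

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass hypothesis class is non-uniformly online learnable under bandit feedback exactly when it is a countable union of uniformly learnable classes. We show that these classes are far more structured than this description suggests. (1) They are exactly the *linear* classes: one bounded feature map into a Hilbert space represents every hypothesis, and minimum-norm interpolation learns them all. (2) They are exactly the classes that are non-uniformly PAC learnable, over discrete distributions, with *pure differential privacy*. They can even be learned from noisy correctness bits, without observing any instance. For binary classes, online learning and approximate, pure, and local private learning therefore coincide. Both equivalences are false in the uniform framework. (3) Bandit feedback is essential: we construct a class with countably many labels that is learnable with two mistakes under full supervision, but that no bounded kernel separates, even with a target-dependent margin.

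## 1 Introduction

A recurring question in learning theory is whether one method can learn everything that is learnable. Kernel methods are a natural candidate. In the *uniform* framework, where one bound must cover every target, they fall short [Ben-David et al., 2002]. This manuscript concerns the *non-uniform* framework, where the bound may depend on the target hypothesis but not on the data.

Benedek and Itai [1988] proved that the non-uniformly PAC learnable binary classes are the countable unions of VC classes. Lu [2024] obtained the online analogue. Recently, Anonymous [2025] treated multiclass problems with infinitely many labels and *bandit feedback*, where the learner is told only whether its prediction was right. That work characterizes online learnability by countable unions of bandit Littlestone classes. It also shows that bandit feedback is strictly weaker than full supervision, whereas the two are equivalent for online learning in the *universal* framework [Hanneke et al., 2025].

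Each of these characterizations reduces non-uniform learning to uniform learning. One might therefore expect the non-uniform theory to inherit every separation of the uniform theory. For instance, lines in a plane can be learned with two mistakes, yet over large finite fields they have vanishing margin and unbounded sample complexity under pure privacy [Feldman and Xiao, 2015]. For a countable class, such obstacles disappear by treating each hypothesis separately. For the lines over an uncountable field, some piece of any countable decomposition remains uncountable. We ask:

> *Do all classes that are non-uniformly online learnable under bandit feedback share one structure, so that one method learns them all?*

They do. The instances can always be described by countably many categorical attributes so that every hypothesis is a finite decision list of equality tests. Our contributions are as follows.

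- We prove that non-uniform online learnability under bandit feedback is equivalent to linearity in a Hilbert space, and that minimum-norm interpolation learns every such class (Section 5).
- We prove that it is also equivalent to learnability from a fixed prior, without access to instances, and with pure privacy (Section 4).
- We show that, among the twelve combinations of framework, model, and feedback, this is the only one in which margins account for all learnable classes (Appendix B).

### 1.1 Overview of the Main Results

Throughout, $\mathcal X$ and $\mathcal Y$ are arbitrary non-empty sets and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is non-empty. Section 3 defines the learning models.

#### 1.1.1 Non-Uniform Multiclass Online Learning

Call a class *tame* if its Littlestone dimension is finite and the number of labels it uses at a single instance is bounded.

An *attribute* is any function on $\mathcal X$. An *encoding* is a countable family of pairs $(a_n,g_n)$, where $a_n$ is an attribute and $g_n:\mathcal X\to\mathcal Y$. The *rule* $(n,c)$ reads "if $a_n(x)=c$, output $g_n(x)$". A hypothesis $h$ is a *finite decision list* if there is a finite sequence of rules such that, at every $x$, some rule fires and the first to fire outputs $h(x)$.

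A *linear representation* of $\mathcal H$ consists of a map $\Psi$ from $\mathcal X\times\mathcal Y$ into a real Hilbert space and vectors $(w_h)_{h\in\mathcal H}$ such that
$$\sum_{y\in\mathcal Y}\|\Psi(x,y)\|\le1\quad\text{for all }x,\qquad \langle w_h,\Psi(x,y)\rangle=\mathbb I[h(x)=y]\quad\text{for all }h,x,y.$$

**Theorem 1.1.** *The following are equivalent.*

- *(a) $\mathcal H$ is non-uniformly online learnable under bandit feedback.*
- *(b) $\mathcal H$ is a countable union of tame classes.*
- *(c) There is an encoding over which every $h\in\mathcal H$ is a finite decision list.*
- *(d) $\mathcal H$ has a linear representation.*

*Under (d), Algorithm 1 makes at most $\|w_h\|^2$ mistakes when the target is $h$.*

The equivalence of (a) and (b) is essentially known [Anonymous, 2025; Raman et al., 2024]. The main step is from (b) to (c).

As an example, the zero sets of real polynomials of bounded degree in $p$ variables form a Littlestone class, since positive examples impose linear constraints on the coefficients. Hence there is one bounded kernel on $\mathbb R^p$ whose reproducing kernel Hilbert space contains the indicator of *every* real algebraic set.

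The theorem also sheds light on the separating example of Anonymous [2025]. Its hypotheses search a sequence for a hidden real number, so they are *infinite* decision lists of equality tests. Finite lists of such tests account for everything that is learnable online from bandit feedback.

#### 1.1.2 Non-Uniform Multiclass PAC Learning

A *blind* learner submits predictors and is told whether each was correct on a fresh example. It sees neither the instance nor its label.

**Theorem 1.2.** *For PAC learning over countably supported distributions, each of the following is equivalent to (a).*

- *(e) There are a probability measure $\mu$ on $\mathcal Y^{\mathcal X}$ and a function $r:\mathcal H\to[1,\infty)$ such that, for all $h\in\mathcal H$, $m\ge1$, and $x_1,\dots,x_m\in\mathcal X$,*
$$\mu\{f: f(x_i)=h(x_i)\text{ for all }i\le m\}\ge(m+1)^{-r(h)}.$$
- *(f) A blind learner non-uniformly PAC learns $\mathcal H$ in the realizable setting.*
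- *(g) For some finite $\varepsilon$, an $\varepsilon$-private learner with full supervision non-uniformly PAC learns $\mathcal H$ in the realizable setting.*

*When these hold, for every $\varepsilon>0$ there is an agnostic learner that is blind, non-adaptive, and $\varepsilon$-locally private.*

Thus, online learning with one bit of feedback has exactly the same reach as purely private learning with full labels. Proposition 4.1 gives private rates of $\tilde O(1/n)$ in the realizable setting and $\tilde O(1/\sqrt n)$ in the agnostic setting.

**Corollary 1.3.** *For binary classes, non-uniform PAC learnability with approximate privacy, with pure privacy, and with non-adaptive local privacy are all equivalent to non-uniform online learnability.*

#### 1.1.3 Examples

Our negative results rule out a weaker form of linearity. A *margin representation* requires only that $\|\Psi(x,y)\|\le1$ and
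$$\langle w_h,\Psi(x,h(x))-\Psi(x,y)\rangle\ge1\qquad\text{whenever }y\ne h(x).$$
This is the assumption behind the multiclass Perceptron. Every linear representation satisfies it.

**Theorem 1.4.** *There is a class with a countable label space that is online learnable with two mistakes under full supervision and has no margin representation.*

**Proposition 1.5.** *There are binary classes with each of the following properties.*

1. *The class is uniformly PAC learnable and has no margin representation.*
2. *The class is universally online learnable and has no margin representation.*
3. *The class is a Borel family with a Polish parameter space and is online learnable with two mistakes. In every margin representation, $\|w_h\|$ is unbounded and is not a Baire measurable function of the parameter.*

The table records whether every learnable class has a margin representation. In the uniform column we require $\sup_h\|w_h\|<\infty$.

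| | Uniform | Non-uniform | Universal |
|---|---|---|---|
| Online, bandit feedback | no | **yes** | no |
| PAC, bandit feedback | no | no | no |
| Online, full supervision | no | no | no |
| PAC, full supervision | no | no | no |

Our proof of Theorem 1.1 uses the axiom of choice. Item 3 shows that the representation cannot always be chosen measurably.

## 2 Related Work

**Non-Uniform Learning.** The closest work is Anonymous [2025], which builds on Benedek and Itai [1988] and Lu [2024]. It also shows that (a) is equivalent to agnostic online learnability under bandit feedback, so our characterizations cover that setting too. Bousquet et al. [2021] compare the non-uniform and universal frameworks.

**Linear Methods.** Ben-David et al. [2002] showed that many classes of small VC dimension admit no large-margin embedding. Ashlagi et al. [2026] give learnable margin problems that embed in no learnable Banach space. On the positive side, Kontorovich [2007] linearly separates every countable class on a countable domain. Beygelzimer et al. [2019] prove bandit mistake bounds for finitely many labels, assuming linear separability. Theorem 1.1 shows that linearity is necessary as well as sufficient.

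**Private Learning.** For binary classes in the uniform framework, approximate privacy is characterized by finite Littlestone dimension [Alon et al., 2019; Bun et al., 2020]. Pure privacy is strictly more demanding [Feldman and Xiao, 2015]. It is characterized by probabilistic representations [Beimel et al., 2013], or by priors of polynomial mass [Alon et al., 2024]. Section 4 adapts arguments from these works. Its new content is that online learnability alone supplies the prior. See Kasiviswanathan et al. [2011] for the local model.

**Topology and Model Theory.** Transfinite decomposition along a chain of retractions goes back to Amir and Lindenstrauss [1968]. Bell and Marciszewski [2007] proved that scattered Eberlein compacta of height at most $\omega+1$ are uniform Eberlein. Benyamini et al. [1977] described uniform Eberlein compacta through countable products of one-point compactifications. Applied to the closure of a dual class, these results give another route to Lemma 5.2, which should be regarded as a combinatorial form of them. Raja [2016] and Cohen and Shelah [2016] prove related representation theorems for Banach spaces and stable theories. Our proof is direct and uses none of these results. To our knowledge, the learning equivalences and Theorem 1.4 are new.

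## 3 Notations, Definitions, and Preliminaries

Write $[K]=\{1,\dots,K\}$ and $\mathcal H(x)=\{h(x):h\in\mathcal H\}$. Appendix A recalls the Littlestone dimension $\mathrm{Ldim}$.

**PAC Learning.** Distributions $\mathcal D$ on $\mathcal X\times\mathcal Y$ have countable support, which is unknown to the learner. The privacy lower bounds cited above already hold for finite supports. Let $\mathrm{err}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. We equip $\mathcal Y^{\mathcal X}$ with the $\sigma$-algebra generated by the sets $\{f:f(x)=y\}$, so $\mathrm{err}_{\mathcal D}$ is measurable. Learners may be improper and may draw their randomness from any probability space.

**Definition 3.1.** A learner *non-uniformly PAC learns* $\mathcal H$ in the agnostic setting if, for all $h\in\mathcal H$ and $\alpha,\beta\in(0,1)$, there is $n_0$ such that for all $n\ge n_0$ and all $\mathcal D$, its output $\hat h$ on $n$ examples satisfies
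$$\Pr[\mathrm{err}_{\mathcal D}(\hat h)>\mathrm{err}_{\mathcal D}(h)+\alpha]\le\beta.$$
In the realizable setting, this is required only when $\mathrm{err}_{\mathcal D}(h)=0$.

A learner $\mathbf A$ is $(\varepsilon,\delta)$*-private* if
$$\Pr[\mathbf A(S)\in E]\le e^\varepsilon\Pr[\mathbf A(S')\in E]+\delta$$
for every event $E$ and all samples $S,S'$ that differ in one example. It is *purely private*, or $\varepsilon$*-private*, if $\delta=0$. By *approximate privacy* we mean $(\varepsilon,\delta)=(0.1,n^{-3})$.

In round $t$, a blind learner chooses $f_t\in\mathcal Y^{\mathcal X}$ and receives only $\mathbb I[f_t(X_t)=Y_t]$, where $(X_t,Y_t)\sim\mathcal D$ is fresh. It is *non-adaptive* if all $f_t$ are chosen in advance. Flipping each bit independently with probability $1/(1+e^\varepsilon)$ before release makes the protocol $\varepsilon$*-locally private*, and in particular $\varepsilon$-private.

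**Online Learning.** In round $t$, the learner sees $X_t$ and predicts $\hat Y_t$. For target $h$, it then receives $h(X_t)$ under full supervision, or $\mathbb I[\hat Y_t\ne h(X_t)]$ under bandit feedback.

**Definition 3.2.** $\mathcal H$ is *non-uniformly online learnable* if there are a deterministic learner and a function $m:\mathcal H\to\mathbb N$ such that, for each target $h$, the learner makes at most $m(h)$ mistakes on every instance sequence.

## 4 PAC Learning

This section derives Theorem 1.2 from Theorem 1.1, whose proof in Section 5 is independent of it.

*Proof of Theorem 1.2.* **(c) ⇒ (e).** Fix positive weights $\lambda_\tau$, summing to one, on the non-empty finite tuples $\tau=(n_1,\dots,n_k)$ of indices of the encoding. Draw a predictor $f$ as follows.

1. Draw $\tau$ with probability $\lambda_\tau$. Independently, draw an integer $M\ge2$ with probability $1/(M(M-1))$.
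2. For each $i\le k$ and each possible value $c$ of $a_{n_i}$, mark $(i,c)$ independently with probability $1/M$.
3. Set $f(x)=g_{n_i}(x)$ for the least $i$ such that $(i,a_{n_i}(x))$ is marked. If there is none, use a fixed label.

Given $\tau$, each value $f(x)$ depends on finitely many marks. Hence $f$ has a well-defined law $\mu$.

Let $h$ be the list $(n_1,c_1),\dots,(n_k,c_k)$, and let $S=\{x_1,\dots,x_m\}$. Suppose that $\tau=(n_1,\dots,n_k)$, that $M=m+1$, and that for each $i$ the only marked pair $(i,c)$ with $c\in a_{n_i}(S)\cup\{c_i\}$ is $(i,c_i)$. Then $f=h$ on $S$. This event has probability at least
$$\frac{\lambda_\tau}{m(m+1)}\left[\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\right]^k\ge\lambda_\tau e^{-k}(m+1)^{-k-2}.$$
So $r(h)=k+2+\log_2(e^k/\lambda_\tau)$ works.

**(e) ⇒ (f), (g), and the last assertion.** Fix $h$, $\alpha$, and $\mathcal D$, and put $\Delta(f)=\Pr_{\mathcal D}[f(x)\ne h(x)]$. Averaging (e) over $m$ independent instances gives $\mathbb E_\mu(1-\Delta)^m\ge(m+1)^{-r(h)}$. Therefore
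$$\mu\{\Delta\le\alpha/3\}\ge(m+1)^{-r(h)}-(1-\alpha/3)^m=:\eta.$$
Choose $m$, depending only on $h$ and $\alpha$, so that $\eta>0$.

The learner draws $N=\lfloor\sqrt n\rfloor$ independent predictors from $\mu$ and tests each on $N$ fresh examples. Each bit is flipped with probability $\rho=1/(1+e^\varepsilon)$. The learner outputs a predictor with the most reported successes.

A reported bit for $f$ has mean $\rho+(1-2\rho)(1-\mathrm{err}_{\mathcal D}(f))$. If some predictor has $\Delta\le\alpha/3$ and every empirical mean is within $(1-2\rho)\alpha/3$ of its expectation, the output has error at most $\mathrm{err}_{\mathcal D}(h)+\alpha$. By Hoeffding's inequality, the failure probability is at most
$$(1-\eta)^N+2N\exp\!\big(-2N(1-2\rho)^2\alpha^2/9\big).$$
This tends to zero uniformly in $\mathcal D$.

**(f) or (g) ⇒ (b).** For each $n$, there are a probability measure $\nu$ and a finite constant $C$ such that
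$$\Pr[\hat h\in E]\le C\nu(E)\qquad\text{for every }\mathcal D\text{ and every event }E.$$
Under (g), take $\nu$ to be the output law on a fixed sample of size $n$, and $C=e^{\varepsilon n}$. Under (f), take the output law when the feedback is replaced by fair coins. These coins reproduce any actual feedback sequence with probability $2^{-n}$, so $C=2^n$ works.

Let $\mathcal H_n$ consist of the targets for which $n$ examples yield error at most $1/4$ with probability at least $1/2$, under every distribution consistent with the target. These classes cover $\mathcal H$. For each such target and distribution,
$$\nu\{\mathrm{err}_{\mathcal D}\le1/4\}\ge1/(2C).\tag{1}$$

A point mass at $(x,h(x))$ gives $\nu\{f:f(x)=h(x)\}\ge1/(2C)$. Hence $|\mathcal H_n(x)|\le2C$.

Now take a tree of depth $T$ shattered by $\mathcal H_n$. Choose a uniformly random branch, and let $\mathcal D$ be uniform on its $T$ examples. At each step, a fixed predictor errs with conditional probability at least $1/2$. Its error is therefore at most $1/4$ with probability at most $e^{-T/8}$. Averaging (1) over the branch gives $T\le8\ln(2C)$. Thus $\mathcal H_n$ is tame. ∎

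*Proof of Corollary 1.3.* With two labels, bandit feedback is full supervision. By Theorem 1.2, it remains to show that approximate privacy implies (b).

Alon et al. [2019] prove that a $(0.1,O(1/(n^2\log n)))$-private learner with error and failure probability at most $1/16$ needs $n=\Omega(\log^*d)$ examples for a binary class of Littlestone dimension $d$. For large $n$, let $\mathcal H_n$ contain the targets for which our learner has this accuracy with $n$ examples. Applying the bound to finite restrictions shows that $\mathrm{Ldim}(\mathcal H_n)<\infty$. These classes cover $\mathcal H$. ∎

The exponential mechanism [McSherry and Talwar, 2007], with a standard PAC-Bayes analysis [Catoni, 2007], gives faster rates.

**Proposition 4.1.** *Assume (e). For every $\theta>0$ there is a $2\theta$-private learner such that, for all $h\in\mathcal H$ and all $\mathcal D$,*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(\hat h)\le(1+\theta)\left(\mathrm{err}_{\mathcal D}(h)+\frac{r(h)\ln(n+1)}{\theta n}\right).$$

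*Proof.* Let $M_S(f)$ count the errors of $f$ on the sample $S$. Draw $\hat h$ with density $e^{-\theta M_S}/Z_S$ relative to $\mu$. Changing one example changes the numerator and $Z_S$ by factors of at most $e^\theta$ each, which proves privacy. By (e), $Z_S\ge e^{-\theta M_S(h)}(n+1)^{-r(h)}$.

Put $\gamma=1-e^{-\theta}\ge\theta/(1+\theta)$. For fixed $f$, we have $\mathbb E_Se^{-\theta M_S(f)}\le e^{-n\gamma\,\mathrm{err}_{\mathcal D}(f)}$. Integrating over $\mu$ gives $\mathbb E[Z_Se^{n\gamma\,\mathrm{err}_{\mathcal D}(\hat h)}]\le1$. By Jensen's inequality,
$$n\gamma\,\mathbb E\,\mathrm{err}_{\mathcal D}(\hat h)\le-\mathbb E\ln Z_S\le\theta n\,\mathrm{err}_{\mathcal D}(h)+r(h)\ln(n+1).\qquad∎$$

The rates announced earlier follow by taking $\theta=\varepsilon/2$ and $\theta=\min\{\varepsilon/2,\sqrt{\ln(n+1)/n}\}$, respectively.

## 5 Adversarial Online Learning

### 5.1 The Structure of Littlestone Classes

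Fix $\mathcal F\subseteq[K]^{\mathcal X}$ with $\mathrm{Ldim}(\mathcal F)=d<\infty$. Let $s_\sigma\in[K]^{\mathcal X}$ be the predictor of the standard optimal algorithm (SOA) after the labeled sequence $\sigma$; see Appendix A.

We first show that disagreements between pairs of functions cannot encode a long linear order. The counting argument follows Ben-David et al. [2009].

**Lemma 5.1.** *There is an integer $L=L(d,K)$ for which no $f_1,f_1',\dots,f_L,f_L'\in\mathcal F$ and $z_1,\dots,z_L\in\mathcal X$ satisfy*
$$f_j(z_i)\ne f_j'(z_i)\iff j\le i\qquad\text{for all }i,j\in[L].$$

*Proof.* Choose $T$ with $2^T>(KT+1)^{2d}$, and let $L=2^T$. Suppose such a configuration exists. Binary search identifies any $j\in[L]$ with $T$ questions of the form "is $j\le i$?". Each answer is determined by the pair $(f_j(z_i),f_j'(z_i))$.

Run the SOA along the queried instances, once with target $f_j$ and once with target $f_j'$. In each run, record the round and the true label of every mistake. There are at most $(KT+1)^d$ possible records per run. The two records suffice to replay the search, so they determine $j$. Hence $2^T\le(KT+1)^{2d}$, a contradiction. ∎

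A *test* of an attribute $a$ is a function $x\mapsto\mathbb I[a(x)=c]$. Call a set of real-valued functions *spanned* if there is one countable family of attributes such that each function in the set is a finite linear combination of their tests.

**Lemma 5.2.** *$\mathcal F$ is spanned.*

The idea is to introduce the functions in transfinitely many stages, writing each new function as an older one plus a correction. By Lemma 5.1, each instance is affected by corrections from only boundedly many stages. An instance can therefore list those stages among its attributes.

*Proof.* Enlarge $\mathcal F$ by every function that agrees, on each finite set, with some member of $\mathcal F$. This changes neither its finite restrictions nor its Littlestone dimension. Afterwards, for every $s\in[K]^{\mathcal X}\setminus\mathcal F$, there is a finite set on which $s$ agrees with no member of $\mathcal F$.

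**Step 1: closed pairs.** Call $(Z,\mathcal G)$, with $Z\subseteq\mathcal X$ and $\mathcal G\subseteq\mathcal F$, *closed* if the following hold.

- **(C1)** For every finite $F\subseteq\mathcal G$ and every $x\in\mathcal X$, some $z\in Z$ satisfies $f(z)=f(x)$ for all $f\in F$.
- **(C2)** For every finite sequence $\sigma$ over $Z\times[K]$, either $s_\sigma\in\mathcal G$, or $Z$ has a finite subset on which $s_\sigma$ agrees with no member of $\mathcal F$.

Each $F$ and each $\sigma$ requires only finitely many witnesses. By adding witnesses and repeating countably often, we can extend any pair to a closed pair of size at most $|Z|+|\mathcal G|+\aleph_0$. The union of an increasing chain of closed pairs is closed.

Every closed pair has the following property:
$$\text{each }f\in\mathcal F\text{ agrees on }Z\text{ with some }f'\in\mathcal G.\tag{2}$$
Indeed, start with the empty sequence $\sigma$. While $s_\sigma(z)\ne f(z)$ for some $z\in Z$, append $(z,f(z))$. This stops within $d$ steps, and then $s_\sigma=f$ on $Z$. The second alternative of (C2) is impossible, so $s_\sigma\in\mathcal G$.

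**Step 2: the stages.** We prove by induction on the cardinal $\kappa$ that every subset of $\mathcal F$ of size $\kappa$ is spanned. For a countable subset, use its members as attributes, since $f=\sum_{j\le K}j\,\mathbb I[f=j]$.

Let $\kappa$ be uncountable, and enumerate the subset as $\{u_\xi:\xi<\kappa\}$. Build an increasing chain of closed pairs $(Z_\xi,\mathcal G_\xi)_{\xi<\kappa}$ with $u_\xi\in\mathcal G_{\xi+1}$, taking unions at limit ordinals. By Step 1, the pair at stage $\xi$ can have size at most $|\xi|+\aleph_0<\kappa$. By the induction hypothesis, each $\mathcal G_\xi$ is spanned. Define
$$U_\xi=\{x:\text{some }f,f'\in\mathcal G_{\xi+1}\text{ agree on }Z_\xi\text{ and differ at }x\}.$$

**Step 3: each instance lies in fewer than $L$ of the sets $U_\xi$.** Suppose $x\in U_{\xi_1}\cap\dots\cap U_{\xi_L}$, where $\xi_1<\dots<\xi_L$. Let $f_j,f_j'\in\mathcal G_{\xi_j+1}$ witness $x\in U_{\xi_j}$.

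For each $i$, the functions $f_j,f_j'$ with $j\le i$ belong to $\mathcal G_{\xi_i+1}$. By (C1), there is $z_i\in Z_{\xi_i+1}$ at which they all take the same values as at $x$. Thus $f_j(z_i)\ne f_j'(z_i)$ for $j\le i$. For $j>i$, we have $z_i\in Z_{\xi_j}$, so $f_j(z_i)=f_j'(z_i)$. This contradicts Lemma 5.1.

**Step 4: merging the attributes.** Choose attributes $(a_{\xi,n})_{n\in\mathbb N}$ whose tests span $\mathcal G_{\xi+1}$. For $i\in[L]$ and $n\in\mathbb N$, define
$$b_{i,n}(x)=\big(\xi,\,a_{\xi,n}(x)\big),$$
where $\xi$ is the $i$-th smallest ordinal with $x\in U_\xi$. If there is no such ordinal, set $b_{i,n}(x)=\bot$. This is a countable family. By Step 3,
$$\mathbb I[x\in U_\xi]\;\mathbb I[a_{\xi,n}(x)=c]=\sum_{i=1}^L\mathbb I[b_{i,n}(x)=(\xi,c)].\tag{3}$$
Add countably many attributes whose tests span $\mathcal G_0$. Let $W$ be the linear span of the tests of all these attributes. By (3), $\mathbb I_{U_\xi}f\in W$ for every $f\in\mathcal G_{\xi+1}$.

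We show $\mathcal G_\xi\subseteq W$ by induction on $\xi$. The initial and limit cases are immediate. Given $f\in\mathcal G_{\xi+1}$, use (2) to choose $f'\in\mathcal G_\xi$ that agrees with $f$ on $Z_\xi$. Then $f-f'$ vanishes outside $U_\xi$, so
$$f=f'+\mathbb I_{U_\xi}f-\mathbb I_{U_\xi}f'\in W.$$
In particular, every $u_\xi$ lies in $W$. ∎

### 5.2 A Single Algorithm for All Learnable Classes

The learner below solves a finite linear system in each round. It needs only inner products between features.

> **Algorithm 1: Minimum-Norm Interpolation with Bandit Feedback**
>
> **Input:** the map $\Psi$. Start with an empty system of equations in $w$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $X_t$ and add the equation $\langle w,\sum_y\Psi(X_t,y)\rangle=1$.
> 2. Let $w_t$ be the minimum-norm solution of the system.
> 3. Predict any $\hat Y_t$ with $\langle w_t,\Psi(X_t,\hat Y_t)\rangle\ge\|\Psi(X_t,\hat Y_t)\|>0$.
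> 4. If the prediction is wrong, add the equation $\langle w,\Psi(X_t,\hat Y_t)\rangle=0$.

*Proof of Theorem 1.1.* **(a) ⇒ (b).** Let $\mathcal H_k=\{h:m(h)\le k\}$. A shattered tree of depth $k+1$ forces $k+1$ mistakes even under full supervision, so $\mathrm{Ldim}(\mathcal H_k)\le k$.

Now present one instance $x$ repeatedly and report every prediction as wrong. If $h(x)$ is not among the first $k+1$ predictions, those rounds are consistent with $h$, so $m(h)>k$. Hence $|\mathcal H_k(x)|\le k+1$, and $\mathcal H_k$ is tame.

**(b) ⇒ (c).** Countably many encodings can be merged, so assume that $\mathcal H$ is tame. Choose $g_1,\dots,g_K$ with $\mathcal H(x)=\{g_1(x),\dots,g_K(x)\}$ for every $x$. Put
$$f_h(x)=\min\{j:g_j(x)=h(x)\}.$$
At each instance this relabeling is injective, so it preserves the Littlestone dimension. Apply Lemma 5.2 to $\{f_h:h\in\mathcal H\}$. Our encoding pairs each finite tuple of the resulting attributes, including the empty tuple, with each $g_j$.

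Fix $h$. The function $f_h$ is a linear combination of finitely many tests. Let $I(x)$ be the set of those tests that hold at $x$, so that $f_h(x)=\pi(I(x))$ for some function $\pi$. List the sets $I$ that occur in non-increasing order of size. To each attach the rule "if all tests in $I$ hold, output $g_{\pi(I)}(x)$". Its condition is one test of a tuple attribute.

The rule for $I$ fires exactly when $I\subseteq I(x)$. The first to fire is therefore the rule for $I(x)$, which outputs $h(x)$.

**(c) ⇒ (d).** For each non-empty tuple $\tau=(n_1,\dots,n_l)$ of indices, put $a_\tau=(a_{n_1},\dots,a_{n_l})$ and $g_\tau=g_{n_l}$. Choose positive weights $\lambda_\tau$ summing to one. Take orthonormal vectors $e_{\tau,c}$, indexed by the tuples and the possible values of their attributes, and define
$$\Psi(x,y)=\sum_{\tau:\,g_\tau(x)=y}\lambda_\tau\,e_{\tau,a_\tau(x)}.$$
Then $\sum_y\|\Psi(x,y)\|\le\sum_\tau\lambda_\tau=1$, and
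$$\langle\lambda_\tau^{-1}e_{\tau,c},\Psi(x,y)\rangle=\mathbb I[a_\tau(x)=c]\;\mathbb I[g_\tau(x)=y].\tag{4}$$
If $h$ is the list $(n_1,c_1),\dots,(n_k,c_k)$ and $t_i(x)=\mathbb I[a_{n_i}(x)=c_i]$, then
$$\mathbb I[h(x)=y]=\sum_{i=1}^k\Big(\prod_{j<i}(1-t_j(x))\Big)\,t_i(x)\,\mathbb I[g_{n_i}(x)=y].$$
Expanding the products gives a finite signed sum of expressions of the form (4). This defines $w_h$.

**(d) ⇒ (a).** Run Algorithm 1 with target $h$. The series in line 1 converges absolutely, and $w_h$ satisfies every equation. Hence $w_t$ exists and $\|w_t\|\le\|w_h\|$. A label as in line 3 exists, since otherwise
$$1=\sum_y\langle w_t,\Psi(X_t,y)\rangle<\sum_y\|\Psi(X_t,y)\|\le1.$$

The vector $w_{t+1}$ belongs to the affine space in which $w_t$ has minimum norm. Therefore
$$\|w_{t+1}\|^2=\|w_t\|^2+\|w_{t+1}-w_t\|^2.$$
After a mistake, $\langle w_t-w_{t+1},\Psi(X_t,\hat Y_t)\rangle\ge\|\Psi(X_t,\hat Y_t)\|>0$, so $\|w_{t+1}-w_t\|\ge1$. There are thus at most $\|w_h\|^2$ mistakes. ∎

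## 6 Conclusion, Discussion, and Future Directions

In the non-uniform framework, online learning under bandit feedback, kernel interpolation, learning from a fixed prior, and purely private learning succeed on the same classes. Separations that are fundamental in the uniform theory disappear. With infinitely many labels, full supervision goes beyond this common structure.

The equivalences are information-theoretic. The representation is non-constructive, we give no effective bound on $\|w_h\|$, and the PAC results concern countably supported distributions.

Two questions remain. Which Borel classes admit a Borel linear representation? And is there a comparably simple family of hypotheses that accounts for all non-uniform online learning under full supervision with countably many labels?

## A Combinatorial Complexity Parameters

Consider a complete binary tree with an instance at each internal node and two distinct labels on the edges leaving that node. A class *shatters* the tree if each root-to-leaf sequence of labeled examples is consistent with some hypothesis. The *Littlestone dimension* is the supremum of the depths of shattered trees.

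**Theorem A.1** [Littlestone, 1988; Daniely et al., 2011]. *Let $\mathcal F\subseteq[K]^{\mathcal X}$ have Littlestone dimension $d<\infty$. There is a deterministic learner, the SOA, that under full supervision makes at most $d$ mistakes on every sequence labeled by a member of $\mathcal F$.*

For non-realizable sequences $\sigma$, we define its predictor $s_\sigma$ arbitrarily.

## B Examples

### B.1 Full Supervision Is Not Linear

The construction borrows from Anonymous [2025] the device of a label that gives the position of a hidden real number in a countable list.

*Proof of Theorem 1.4.* Hypotheses are indexed by pairs $(z,C)$, where $C\subseteq\mathbb R$ is countable and $z\in C$. An instance is a non-empty finite set
$$V=\{(z_1,C_1),\dots,(z_m,C_m)\}$$
of such pairs in which the $z_i$ are distinct and $z_i\in C_j$ for all $i,j$. Put $E_V=\bigcup_jC_j$, and fix an injection $\iota_V:E_V\to\mathbb N$. The label space is $\mathbb N\cup\{\mathsf{in},\mathsf{out}\}$, and
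$$h_{z,C}(V)=\begin{cases}\mathsf{in}&\text{if }(z,C)\in V,\\ \iota_V(z)&\text{if }(z,C)\notin V\text{ and }z\in E_V,\\ \mathsf{out}&\text{if }z\notin E_V.\end{cases}$$

**Two mistakes suffice.** Let the target be $(z,C)$. Predict $\mathsf{out}$ until the first mistake.

If that mistake reveals a number, it reveals $z$. From then on, predict $\iota_V(z)$ when $z\in E_V$, and $\mathsf{out}$ otherwise. A second mistake must have true label $\mathsf{in}$. It identifies the target, because $V$ contains only one pair with first coordinate $z$.

Otherwise the first mistake reveals $\mathsf{in}$ at some $V_0$, so the target belongs to $V_0$. From then on, predict $\mathsf{in}$ when $V\cap V_0\ne\emptyset$, and $\mathsf{out}$ otherwise. If $(z',C')\in V\cap V_0$, then $z\in C'\subseteq E_V$, so the true label is not $\mathsf{out}$. If $V\cap V_0=\emptyset$, it is not $\mathsf{in}$. A second mistake therefore reveals a number. This determines $z$, and hence the target within $V_0$.

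**There is no margin representation.** Suppose there is one, and set $u_V=\Psi(V,\mathsf{in})-\Psi(V,\mathsf{out})$. Then $\|u_V\|\le2$, and
$$\langle w_{z,C},u_V\rangle\ge1\ \text{ if }(z,C)\in V,\qquad\langle w_{z,C},u_V\rangle\le-1\ \text{ if }z\notin E_V.\tag{5}$$

For each $z$, there is an integer $R$ such that every countable set of reals is contained in some countable $C\ni z$ with $\|w_{z,C}\|\le R$. Otherwise, choose a counterexample for each $R$ and let $C$ be their union together with $z$. Then $\|w_{z,C}\|$ exceeds every integer. Fix an uncountable set $Z\subseteq\mathbb R$ on which the same $R$ works.

The ball of radius $R$ is weakly compact. For $z\in Z$, consider the sets
$$\{w_{z,C}:C\supseteq A,\ \|w_{z,C}\|\le R\},\qquad A\subseteq\mathbb R\text{ countable}.$$
They have the finite intersection property, so their weak closures share a point $v_z$. Likewise, the weak closures of the sets $\{v_z:z\in Z\setminus A\}$, for countable $A$, share a point $v$.

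By (5), $\langle v_z,u_V\rangle\le-1$ for all $z\in Z\setminus E_V$. Since $E_V$ is countable,
$$\langle v,u_V\rangle\le-1\qquad\text{for every instance }V.\tag{6}$$

We now apply the Banach–Saks averaging argument twice. Fix $m$. By the choice of $v$, we can successively pick distinct $z_1,\dots,z_m\in Z$ with
$$\Big\langle v_{z_i}-v,\ \sum_{j<i}(v_{z_j}-v)\Big\rangle\le1.$$
By the choice of the $v_{z_i}$, we can then successively pick countable sets $C_i\supseteq\{z_1,\dots,z_m\}$ such that $w_i=w_{z_i,C_i}$ has norm at most $R$ and
$$\Big\langle w_i-v_{z_i},\ \sum_{j<i}(w_j-v_{z_j})\Big\rangle\le1.$$
Both $\sum_i(v_{z_i}-v)$ and $\sum_i(w_i-v_{z_i})$ have squared norm at most $m(4R^2+2)$.

The set $V=\{(z_i,C_i):i\le m\}$ is an instance. By (5) and (6),
$$2\le\Big\langle\frac1m\sum_iw_i-v,\ u_V\Big\rangle\le4\sqrt{\frac{4R^2+2}{m}}.$$
This is false for large $m$. ∎

The proof uses only (5) and the bound on $\|u_V\|$. It therefore also rules out one-versus-one methods, which have a separate bounded feature map for each pair of labels.

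### B.2 The Other Models and Frameworks

*Proof of Proposition 1.5.* In any margin representation, the subclass with $\|w_h\|\le R$ has Littlestone dimension at most $4R^2$, by the Perceptron argument. Indeed, descend a shattered tree of depth $T$. At each node, orient the difference of the two feature vectors so that it has non-positive inner product with the sum of the earlier differences, and follow the corresponding edge. The final sum has norm at most $2\sqrt T$ and inner product at least $T$ with some $w_h$. Hence $T\le4R^2$. A class with a margin representation is thus a countable union of Littlestone classes.

**Item 1.** Thresholds on $\mathbb R$ have VC dimension one. Any countable cover has an infinite piece, and every infinite set of thresholds has infinite Littlestone dimension.

**Item 2.** Take $h_z(S)=\mathbb I[z\in S]$, for $z\in\mathbb R$ and finite $S\subseteq\mathbb R$. This class is universally online learnable but is not a countable union of VC classes [Bousquet et al., 2021; Anonymous, 2025, Proposition C.2].

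**Item 3.** Let $\mathbb F$ be the field of formal Laurent series over the algebraic closure of $\mathbb F_2$. It is a complete separable ultrametric space, and it contains $\mathbb F_q$ for every power $q$ of two. On $\mathbb F^2$, consider the lines $h_{a,b}(u,v)=\mathbb I[v=au+b]$. Predicting $0$ on unseen points until two positive points are known costs at most two mistakes.

Fix a margin representation and let $A_R=\{(a,b):\|w_{a,b}\|\le R\}$. We claim that
$$(a_0,b_0)+s\,\mathbb F_q^2\subseteq A_R\ \text{ with }s\ne0\quad\Longrightarrow\quad R\ge(q-1)/\sqrt q.\tag{7}$$

Restrict these $q^2$ lines to the $q^2$ points $(u,a_0u+b_0+sv)$ with $u,v\in\mathbb F_q$. Their incidence matrix $B$ is that of the non-vertical lines in $\mathbb F_q^2$. Put $W=B-J/q$, where $J$ is the all-ones matrix. Then $WW^\top=BB^\top-J$ is block diagonal, with one $q\times q$ block $qI-J$ for each slope. So $W$ has operator norm $\sqrt q$. Its entries are positive exactly at the incidences, and their absolute values sum to $2q^2(q-1)$. Therefore
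$$2q^2(q-1)\le\sum_{h,x}W_{hx}\,\langle w_h,\Psi(x,1)-\Psi(x,0)\rangle\le\sqrt q\cdot qR\cdot2q.$$
This proves (7), and shows that the norms are unbounded.

Finally, suppose that $(a,b)\mapsto\|w_{a,b}\|$ is Baire measurable. By the Baire category theorem, some $A_R$ is comeager in a ball. Given $q$, choose $s\ne0$ so small that the ball is invariant under translation by $s\,\mathbb F_q^2$. The corresponding $q^2$ translates of $A_R$ are comeager in the ball, so they have a common point. Thus the premise of (7) holds for every $q$ with the same $R$, a contradiction. ∎
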